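# The longest edges of optimal random assignments and asymmetric tours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the entries of an $n\times n$ cost matrix be independent, either all uniform on $[0,1]$ or all exponential with mean 1. Frieze and Sorkin showed that with high probability the longest edge of the optimal assignment costs $\Theta(\ln n/n)$. Their results bound the longest edge of the optimal asymmetric traveling-salesman tour by $O((\ln n)^2/n)$. We show that with high probability these are the same edge, and that $n$ times its cost, minus $\ln n+\ln\ln n$, has a Gumbel limit. For every fixed $\theta>7/8$, with high probability the two optima have exactly the same edges of cost above $\theta\ln n/n$. For exponential costs, the lower bound $(\ln n+\ln\ln n-O_P(1))/n$ holds for the longest edge of the cheapest member of any prescribed nonempty family of permutations.

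## 1 Introduction

Let $C=(C(i,j))$ be an $n\times n$ matrix of costs. A permutation $\phi$ of $[n]=\{1,\dots,n\}$ has *edges* $(i,\phi(i))$ and cost $\sum_iC(i,\phi(i))$. The Assignment Problem asks for a cheapest permutation $\pi$. The Asymmetric Traveling-Salesman Problem asks for a cheapest *tour* $\tau$, a tour being a permutation with a single cycle. We write $AP(C)$ and $ATSP(C)$ for the optimal values, and $C_{\max}(\phi)$ for the largest cost of an edge of $\phi$.

Throughout, the entries of $C$ are independent, and either all uniform on $[0,1]$ or all exponential with mean 1. Both optima are then almost surely unique. "Whp" means with probability $1-o(1)$, and $O_P(1)$ means bounded in probability.

Karp [8] discovered that $ATSP(C)-AP(C)$ tends to zero. After improvements by Karp and Steele [9] and Dyer and Frieze [3], Frieze and Sorkin [7] proved that for uniform costs, whp,
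$$ATSP(C)-AP(C)\le c_1\frac{(\ln n)^2}{n},\qquad (1-o(1))\frac{\ln n}{n}\le C_{\max}(\pi)\le c_2\frac{\ln n}{n},$$
for constants $c_1,c_2$. Combined with their bound on the dual variables, the first inequality gives $C_{\max}(\tau)=O((\ln n)^2/n)$. We know of no better published bound for the tour. Our first theorem determines how far the bounds on both longest edges can be improved.

**Theorem 1** *Let $\phi$ be either $\pi$ or $\tau$, and fix $y\in\mathbb R$. The number of edges of $\phi$ costing more than $(\ln n+\ln\ln n+y)/n$ converges in distribution to a Poisson variable with mean $e^{-y}$. In particular,*
$$\Pr\big(nC_{\max}(\phi)\le\ln n+\ln\ln n+y\big)\to e^{-e^{-y}}.$$

The threshold for directed Hamilton cycles [6] provides a tour whose longest edge costs only $(\ln n+O_P(1))/n$. So the term $\ln\ln n$ is a consequence of minimizing the sum.

The two limits agree because the long edges themselves agree.

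**Theorem 2** *Fix $\theta>7/8$. Whp, $\pi$ and $\tau$ have the same set of edges of cost greater than $\theta\ln n/n$.*

For $\theta<1$ this set whp has $n^{1-\theta+o(1)}$ members. We do not claim that $7/8$ is best possible.

The term $\ln\ln n$ cannot be avoided by minimizing over some other family of permutations.

**Theorem 3** *Let the costs be exponential. For each $n$ let $\mathcal F_n$ be any nonempty set of permutations of $[n]$, not depending on $C$, and let $\phi$ be its cheapest member. For every fixed $y$,*
$$\limsup_{n\to\infty}\Pr\big(nC_{\max}(\phi)\le\ln n+\ln\ln n+y\big)\le e^{-e^{-y-1}}.$$

Aldous [1] found the limit law of a typical edge of $\pi$. The work closest to our method is Mordant's central limit theorem for $AP(C)$ [11]. He changes variables along a shortest-path tree and shows that, up to a vanishing error in total variation, the matched costs are independent given the dual variables. Our Lemma 4 is an exact version of this for exponential costs, and the assignment half of Theorem 1 is a short deduction from it. The law of the spacings in that lemma goes back to Nair, Prabhakar and Sharma [12].

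Most of our work concerns the tour, which has no such description. We couple the shortest-path tree with a random mapping, and use the mapping to show that $\tau$ is close to $\pi$ both in cost and in its number of changed edges. We then show that the changed edges miss all the long ones.

Sections 2 and 3 treat exponential costs, Section 4 transfers the results to uniform costs, and Section 5 proves Theorem 3. From now on $L=\ln n$, and we work with the scaled matrix $c=nC$.

## 2 Analysis of the optimal assignment

In this section and the next, the entries of $c$ are exponential with mean $n$.

### 2.1 A representation of the cost matrix

Let $E_1,\dots,E_{n-1}$ be independent exponentials with mean 1. Define $t_1<\dots<t_n$ by
$$t_{k+1}-t_k=\frac{nE_k}{k(n-k)},\qquad\sum_kt_k=0,\tag{1}$$
and put
$$\Phi(s)=\frac1n\sum_k(s-t_k)_+,\qquad\Psi(s)=\frac1n\sum_k(t_k-s)_+=\Phi(s)-s.$$
Given $t$, choose pairs $(a_j,f(j))\in\mathbb R\times[n]$ independently for $j\in[n]$, with
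$$\Pr(a_j\in da,\ f(j)=k\mid t)=\frac1ne^{\Phi(t_j)-\Phi(a)}\,\mathbf 1\{a>\max(t_j,t_k)\}\,da.\tag{2}$$
Summing over $k$ gives the probability density $\Phi'(a)e^{\Phi(t_j)-\Phi(a)}$ on $a>t_j$. Call $j$ *cyclic* if it lies on a cycle of the mapping $f$. Finally, let $X(j,k)$ be independent exponentials with mean $n$, independent of $(t,a,f)$.

**Lemma 4** *There is a set $T=T(f)$ of arcs, with at most one leaving each vertex and containing $(j,f(j))$ for every non-cyclic $j$, with the following property. Put*
$$\hat c(j,k)=\begin{cases}a_j-t_k&\text{if $j=k$ or $(j,k)\in T$,}\\(a_j-t_k)_++X(j,k)&\text{otherwise.}\end{cases}$$
*Applying independent uniform permutations to the rows and columns of $\hat c$ gives a matrix distributed as $c$.*

**Proof.** The law of $c$ is invariant under row and column permutations. It therefore suffices to rearrange $c$ into a matrix distributed as $\hat c$.

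Permute the rows so that the diagonal is optimal. The result has $n!$ times the original density, restricted to matrices with an optimal diagonal. Give arc $(j,k)$ length $c(j,k)-c(j,j)$, so that no cycle is negative. Choose a uniform root, and let $T$ be the almost surely unique tree of shortest paths to it. Let $t_j$ be the distance from $j$ to the root, shifted so that $\sum t_j=0$, and let $a_j=c(j,j)+t_j$. Then $c(j,k)\ge a_j-t_k$, with equality exactly on the diagonal and on $T$. Conversely, these relations certify that the diagonal is optimal and that $T$ is the shortest-path tree.

The $2n-1$ cells with equality form a spanning tree of $K_{n,n}$. So the linear map from $(t,a)$ to their entries has determinant $\pm1$ under the normalization $t_1=0$. Under our normalization, its absolute value still does not depend on $T$. Integrating out any other cell gives a factor $e^{-(a_j-t_k)_+/n}$. Hence the joint density of $t$, $a$ and the rooted tree $T$ is proportional to
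$$\prod_je^{-\Phi(a_j)}\mathbf 1\{a_j>t_j\}\prod_{(j,k)\in T}\mathbf 1\{a_j>t_k\}.$$
By memorylessness, the other cells exceed $(a_j-t_k)_+$ by independent exponentials with mean $n$.

Relabel the indices so that $t$ increases, and let $d_j=|\{k:t_k<a_j\}|\ge j$. Given $(t,a)$, the tree is uniform on the set $\mathcal T$ of rooted trees in which each non-root vertex $j$ has parent at most $d_j$.

A bijection in the manner of Eğecioğlu and Remmel [4] matches $\mathcal T\times[n]$ with the mappings $f$ that satisfy $f(j)\le d_j$ for all $j$. Given $f$, let $M_1<\dots<M_p$ be the largest vertices of its cycles. Make $M_1$ the root, give $M_i$ the parent $f(M_{i-1})$ for $i\ge2$, keep all other arcs, and mark the vertex $f(M_p)$. To invert this, take the path from the marked vertex to the root, cut it after its largest vertex, close the initial part into a cycle, and repeat on the remainder. In either direction each new arc $(j,k)$ has $k\le j\le d_j$, so it is allowed.

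Mark an independent uniform vertex of $T$ and let $f$ be the corresponding mapping. The density of $(t,a,f)$ is proportional to
$$\prod_je^{-\Phi(a_j)}\mathbf 1\{a_j>\max(t_j,t_{f(j)})\}.$$
This gives (2). It also shows that $t$ has density proportional to
$$\prod_je^{-\Phi(t_j)}=\exp\Big(-\frac1n\sum_kk(n-k)(t_{k+1}-t_k)\Big),$$
which gives (1). □

We assume henceforth that $c$ is generated in this way. The *reduced cost* $\bar c(j,k)=\hat c(j,k)-a_j+t_k$ vanishes on the diagonal and on $T$. Elsewhere it equals $(t_k-a_j)_++X(j,k)$. Since $a_j>t_j$, every cell satisfies
$$0\le\bar c(j,k)\le(t_k-t_j)_++X(j,k).\tag{3}$$
Thus the diagonal is optimal for $\hat c$, and a permutation $\sigma$ exceeds the optimum by $\bar c(\sigma)=\sum_j\bar c(j,\sigma(j))$.

From (1),
$$\Psi(t_k)=\sum_{l=k}^{n-1}\frac{E_l}{l},\qquad\Phi(t_k)=\sum_{l=1}^{k-1}\frac{E_l}{n-l},\qquad t_k=\Phi(t_k)-\Psi(t_k).\tag{4}$$
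By Rényi's representation, $\Psi(t_1),\dots,\Psi(t_{n-1})$ are distributed as $n-1$ independent mean-1 exponentials in decreasing order. So are $\Phi(t_n),\dots,\Phi(t_2)$. In particular, $-t_1=\Psi(t_1)$ and $t_n=\Phi(t_n)$ are both $L+O_P(1)$.

### 2.2 The longest edges

**Proof of Theorem 1 for $\pi$, with exponential costs.** Given $t$, the matched costs $a_j-t_j$ are independent. For $x\ge0$,
$$p_j(x):=\Pr(a_j-t_j>x\mid t)=e^{\Phi(t_j)-\Phi(t_j+x)}=e^{-x+\Psi(t_j)-\Psi(t_j+x)}.\tag{5}$$
Take $x=L+\ln L+y$. The limits that follow are in probability. First, $\max_jp_j(x)\le e^{-x+\Psi(t_1)}\to0$.

Next, $t_1+x\to\infty$. For fixed $\epsilon\in(0,1)$ and $k=\lceil(1-\epsilon)n\rceil$, (4) gives $t_k=O_P(1)$ and $\Psi(t_k)\to-\ln(1-\epsilon)$. Since $\Psi$ is nonincreasing and $\epsilon$ is arbitrary, $\max_j\Psi(t_j+x)\to0$.

Lastly, $\sum_je^{\Psi(t_j)}-1$ is distributed as a sum of $n-1$ independent variables with tail $1/u$ for $u\ge1$. Truncating them at $nL$ whp changes none. The truncated sum has mean $(1+o(1))nL$ and variance $O(n^2L)$. Therefore
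$$\frac1{nL}\sum_je^{\Psi(t_j)}\to1.\tag{6}$$
It follows that $\sum_jp_j(x)\to e^{-y}$. Poisson approximation for independent indicators completes the proof. □

Equations (5) and (6) also give $ne^{-x}\le\sum_jp_j(x)\le2nLe^{-x}$ whp. Taking $x=\theta L$ yields the count stated after Theorem 2.

**Remark.** Frieze and Sorkin bound $C_{\max}(\pi)$ by the weighted diameter of a digraph of alternating paths. Any alternating path from row $n$ to column 1 of $\hat c$ has weight at least $a_n-t_1>t_n-t_1=2L+O_P(1)$. A bound on that diameter therefore cannot give $c_2<2$.

### 2.3 A typical edge

Let $P(x)=\frac1n\mathbf E\sum_jp_j(x)$. This is the probability that the edge of $\pi$ in a given row has scaled cost above $x$. Part (a) below adds a rate to the limit found by Aldous [1].

**Lemma 5** *(a) Uniformly for $x>0$, $P(x)=x/(e^x-1)+O(n^{-1/2})$.*

*(b) For all $x\ge0$, $e^xP(x)\le x+L+2$.*

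**Proof.** (a) Put $k^*=\min(k,n+1-k)$. By (4), $t_k$ has mean $\ln\frac k{n+1-k}+O(1/k^*)$ and variance $O(1/k^*)$. With $\Lambda(u)=\ln\frac u{1-u}$, it follows that
$$\mathbf E\int_0^1|t_{\lceil un\rceil}-\Lambda(u)|\,du=O(n^{-1/2}).\tag{7}$$
The function $\psi(s)=(s+x)_+-s_+$ is nonnegative and 1-Lipschitz. So the functional
$$w\mapsto\int_0^1\exp\Big(-\int_0^1\psi(w(u)-w(v))\,dv\Big)du$$
is 2-Lipschitz in the $L^1$ norm. At $w(u)=t_{\lceil un\rceil}$ it equals $\frac1n\sum_jp_j(x)$. Since $\int_0^1(s-\Lambda(v))_+dv=\ln(1+e^s)$, at $w=\Lambda$ it equals
$$\int_0^1\frac{du}{1-u+ue^x}=\frac x{e^x-1}.$$

(b) For $j\ge2$ we have $e^xp_j(x)\le e^{\Psi(t_j)}$, which has mean $(n-1)/(j-1)$ by (4). For $j=1$,
$$\Psi(t_1)-\Psi(t_1+x)\le\min(x,\Psi(t_1))\le\min(x,E_1)+\Psi(t_2),$$
so $\mathbf E\,e^xp_1(x)\le(1+x)(n-1)$. Sum over $j$ and divide by $n$. □

## 3 Analysis of the optimal tour

This section proves Theorem 2 for exponential costs: for fixed $\theta>7/8$, whp no edge of the symmetric difference $\pi\triangle\tau$ has scaled cost above $\theta L$. The first step is the following.

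**Proposition 6** *Whp, $ATSP(c)-AP(c)\le L^{2/3}$ and $|\pi\triangle\tau|\le5n^{3/4}L^3$.*

Any bound $o(L)$ on the gap would serve, and we have not optimized it. The bound $O(L^2)$ of [7] is too weak, because it leaves room for many new edges of cost $L$.

After studying the mapping $f$, we patch the assignment in two phases.

**Phase 1.** At cost $O(\sqrt L(\ln L)^2)$, make every cycle longer than $n_0=\lceil n/L^{15}\rceil$.

**Phase 2.** At cost at most $\sqrt L$, join all the cycles in one step.

This plan, and the device of hiding the labels, follow [3, 7]. The saving comes from using long paths of zero reduced cost. D'Ambrosio [2] also uses such paths, in bounding the gap when the assignment has no short cycle.

### 3.1 The random mapping

By (4), (7) and $\int_0^1|\Lambda|=2\ln2$, whp
$$t_n-t_1\le3L-1,\qquad\Phi(t_k)\le\ln5\ \text{ for }k\le3n/4,\qquad\frac1n\sum_k|t_k|\le2.\tag{8}$$
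Until the end of Section 3.3 we condition on such a $t$. The values $f(j)$ are then independent. Integrating (2) gives
$$\frac{\mathbf 1\{k\le3n/4\}}{5n}\le\Pr(f(j)=k)\le\frac{3L}n.\tag{9}$$
For the lower bound, use that $\Phi$ is nonnegative and 1-Lipschitz. For the upper bound, use that $\Phi$ is nondecreasing and has slope 1 beyond $t_n$.

Write $\mathrm{Orb}(S)=\{f^i(v):v\in S,\ i\ge0\}$.

**Lemma 7** *There is an absolute $\delta>0$ such that, for large $n$, every integer $s\le n$ and every fixed $S$ with $1\le|S|\le\delta s^2/n$,*
$$\Pr(|\mathrm{Orb}(S)|\ge2s)\le2e^{-\delta s^2/n}.$$

**Proof.** Start with $S$ discovered. At each step reveal $f$ at one discovered vertex where it is still unknown. Call the step a *repeat* if the value was already discovered. The process stops at the $|S|$-th repeat, after exactly $|\mathrm{Orb}(S)|$ steps.

By (9), each step lands in $[1,3n/4]$ with conditional probability at least $1/7$. So the probability that the process lasts $s$ steps and fewer than $s/10$ of them land there is $e^{-\Omega(s)}$. If at least $s/10$ do land there, then for small $\delta$ at least $s/20$ distinct vertices of this interval have been discovered. Each later step is then a repeat with probability at least $s/(100n)$. For small $\delta$, the chance of $s$ further steps with at most $|S|$ repeats is $e^{-\Omega(s^2/n)}$. □

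Taking $s=\lceil\sqrt nL\rceil$ gives $\mathbf E|\mathrm{Orb}(\{v\})|=O(\sqrt nL)$.

The *$h$-track* of $v$ is the sequence $v,f(v),\dots,f^h(v)$. It contains a cyclic vertex only if the single repeat in the exploration from $v$ lands on one of the first $h+1$ vertices discovered. By (9), each step does this with probability at most $3L(h+1)/n$. Hence
$$\Pr(\text{the $h$-track of $v$ contains a cyclic vertex})=O\big((h+1)L^2/\sqrt n\big).\tag{10}$$

**Lemma 8** *Whp, every permutation $\sigma$ with $\bar c(\sigma)\le L$ moves fewer than $2\lceil n^{3/4}L^3\rceil$ indices.*

**Proof.** Let $J=\lfloor\sqrt nL^3\rfloor$ and $s=\lceil n^{3/4}L^3\rceil$. By Lemma 7 and a union bound over at most $n^J$ sets of size $J$, whp $|\mathrm{Orb}(S)|<2s$ whenever $|S|\le J$.

Given $\sigma$, let $S$ consist of the values $\sigma(j)\ne j$ for which $j$ is cyclic or $(j,\sigma(j))\notin T$. By (10), the expected number of cyclic vertices is $O(\sqrt nL^2)$. The expected number of cells with $X(j,k)\le n^{-1/2}$ is at most $\sqrt n$. Also, $\sigma$ uses at most $\sqrt nL$ cells of reduced cost above $n^{-1/2}$. So whp $|S|\le J$, simultaneously for all the $\sigma$ in question.

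For every other moved $j$, the vertex $j$ is non-cyclic and $\sigma(j)=f(j)$. Such arcs cannot form a whole cycle. Thus every moved index lies in $\mathrm{Orb}(S)$. □

Let $A=\{j:n/4<j\le n/2\}$ and $B=\{j:j>n/2\}$. By (8), $|t_j|\le8$ on $A$. By (3), an arc $(j,k)$ from $B$ to $A$ has reduced cost at most $X(j,k)$. Call $v$ *$h$-good* if:

- **(G1)** its $h$-track contains no cyclic vertex, and so is a simple path of zero reduced cost;
- **(G2)** for each parity, at least $h/100$ integers $i\in(h/2,h]$ of that parity have $f^i(v)\in B$;
- **(G3)** at most $h^3$ vertices have $h$-tracks meeting that of $v$.

**Lemma 9** *Let $L^2\le h\le L^{18}$. Each vertex satisfies (G1) and (G2) with probability $1-n^{-\Omega(1)}$. Whp, for every set $Z$ with $|Z|\le\sqrt n$, at least $n/5$ vertices of $A$ are $h$-good and have $h$-tracks avoiding $Z$.*

**Proof.** For (G1) use (10). Until a repeat occurs, each step of the track lands in $B$ with conditional probability at least $1/21$, by (9). So the probability that (G1) holds and (G2) fails is $e^{-\Omega(h)}$.

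Given the track of $v$, the track of a vertex outside it hits it with probability at most $3Lh(h+1)/n$. By Markov's inequality, (G3) fails with probability $O(L/h)$. Thus whp $A$ contains $(1/4-o(1))n$ good vertices. By (G3), at most $h^3|Z|=o(n)$ of their tracks meet $Z$. □

### 3.2 Phase 1

Undoing the relabeling in Lemma 4 shows that $\sigma$ corresponds to a tour exactly when $\sigma\gamma$ is an $n$-cycle, where $\gamma$ is a uniform permutation independent of $(t,a,f,X)$. We generate $\gamma$ by first choosing its cycle lengths, and then placing the indices on the $n$ *positions* of these cycles by a uniform bijection.

Write $X=\min(X_1,X_2,X_3)$, where the three arrays are independent and have exponential entries with mean $3n$.

Put $h=\lceil L^5\rceil$ and $m=h^3$. A cycle of $\gamma$ is *short* if its length is below $5m$, and *long* otherwise. Whp $\gamma$ has $q\le2L$ cycles. The expected number of short ones is $O(\ln L)$, so whp there are at most $(\ln L)^2$. Fix such cycle lengths.

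**Entrances.** Reveal the index at one position of each short cycle and at $5m$ positions of each long cycle. We give each cycle $m$ *entrances* in $A$. From each entrance a cheap path will lead to a revealed index on that cycle, called its *anchor*.

Whp every long cycle has at least $m$ revealed indices in $A$. Take $m$ of them as entrances, each being its own anchor.

For a short cycle with revealed index $z$, grow a tree of depth 31 directed towards $z$. Put $b=\lceil\sqrt L\rceil$. The children of a node $k$ are the $b$ vertices $j\in A$ with the smallest $X_1(j,k)$, among those not yet revealed or used in a tree. Take $m$ of the $b^{31}\ge m$ leaves as entrances, all with anchor $z$.

Each node chooses among at least $n/5$ fresh variables. So the chosen values are at most $30b$, except with probability $e^{-\Omega(\sqrt L)}$. There are $L^{O(1)}$ nodes, so whp this holds at all of them. By (8) and Markov's inequality, whp every root has $|t_z|\le\sqrt L$. By (3), each path from an entrance to its anchor then has reduced cost $O(\sqrt L)$.

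Call the revealed indices and the tree nodes *special*. There are $L^{O(1)}$ of them, and they were chosen independently of $f$. By (9) and Lemma 9, whp their $h$-tracks are pairwise disjoint and satisfy (G1) and (G2). Let $A'$ be the set of $h$-good vertices of $A$ whose tracks avoid all these tracks. Whp $|A'|\ge n/5$. Fix everything exposed so far, including $f$.

**Pieces.** We now define a random cycle, made from paths of two kinds.

A *free piece* starts at a uniform $v\in A'$, follows its track, and stops at a uniform vertex of $B$ on that track.

The *anchored piece* of a cycle of $\gamma$ starts at a uniform entrance of that cycle and goes to the anchor. It then follows the anchor's track, and stops at a uniform vertex of $B$ on that track other than the anchor.

By (G2) and (G3), we have the following upper bounds on probabilities.

| | given start | given start and end | given end |
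|---|---|---|---|
| free piece | $5/n$ | $500/(nh)$ | $500m/(nh)$ |
| anchored piece | $1/m$ | $100/(mh)$ | $100/h$ |

Each entry in the second row is $n/(5m)$ times the one above it.

Arrange the $q$ anchored pieces in a fixed cyclic order, with $\lceil L\rceil$ free pieces after each. This makes $\ell=q(\lceil L\rceil+1)=O(L^2)$ pieces. Sample them independently, and join the end of each to the start of the next by a *link*. Every link goes from $B$ to $A$.

Suppose we prescribe the arcs used by a run of $u<\ell$ consecutive links, and that $g$ of the $u+1$ pieces involved are anchored. The probability of obtaining these arcs is at most
$$\Big(\frac n{5m}\Big)^{g-1}\Big(\frac{500}{nh}\Big)^u\le\Big(\frac{500e}{nh}\Big)^u.\tag{11}$$

*Explanation.* The run fixes the end of one piece, both ends of $u-1$ pieces, and the start of one piece. If all are free, the table gives $(5m/n)(500/(nh))^u$. Each anchored piece multiplies this by $n/(5m)$. Finally, the spacing of the anchored pieces gives $u\ge(g-1)L$.

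If all $\ell$ links are prescribed, the probability is at most $n^q(500/(nh))^\ell$, so the right side of (11) still applies. Distinct maximal runs involve distinct pieces, and are therefore independent.

By (G3), the pieces are disjoint with probability $1-O(\ell^2m/n)\ge1/2$. Condition on this. A set $Y$ of arcs can be assigned to links in at most $\ell^{|Y|}$ ways, so
$$\Pr(\text{every arc of $Y$ is a link})\le\kappa^{-|Y|},\qquad\kappa=\frac{nh}{1000e\ell}.$$

We use the following theorem of Frankston, Kahn, Narayanan and Park [5].

**Lemma 10** *Let $\mathcal H$ be a nonempty finite multiset of subsets of a finite set $V$, each of size at most $\ell$. Suppose that every $Y\subseteq V$ lies in at most a fraction $\kappa^{-|Y|}$ of them. If $(\xi_x)_{x\in V}$ are independent and uniform on $[0,1]$, then*
$$\mathbf E\min_{H\in\mathcal H}\sum_{x\in H}\xi_x\le K_0\ell/\kappa,$$
*where $K_0$ is an absolute constant.*

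Our distribution on link sets has rational probabilities, so it is represented by such a multiset. Take $\xi=1-e^{-X_2/(3n)}$. Since $\ell/\kappa=O(1/(nL))$, whp some possible link set has $\sum\xi\le1/n$, and hence $\sum X_2\le6$.

Let $\sigma_1$ be the cycle formed by these links and their pieces. Its support $U$ has $O(L^7)$ elements, and
$$\bar c(\sigma_1)=O(\sqrt L(\ln L)^2).$$

**The new cycles.** The only revealed indices in $U$ are $q$ anchors, one on each cycle of $\gamma$. The successor of an anchor under $\sigma_1$ is not an anchor. We chose $\sigma_1$ without looking at the positions of the other indices of $U$, so these are uniform among the unrevealed positions. Reveal them now. With probability $1-O(|U|^2n_0/n)=1-o(1)$, no non-anchor in $U$ is within distance $n_0$ along $\gamma$ of another member of $U$.

On this event every cycle of $\gamma_1=\sigma_1\gamma$ is longer than $n_0$. Indeed, such a cycle contains some $v\in U$, since otherwise it would be a cycle of $\gamma$ without an anchor. Follow $\gamma$ from $v$ to the next member $w$ of $U$. If $w\ne v$, then one of the two is a non-anchor and the distance exceeds $n_0$. If $w=v$, then $v$ is an anchor and the cycle of $\gamma_1$ also contains the non-anchor $\sigma_1(v)$. The first case applies to that vertex.

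### 3.3 Phase 2

We need the following consequence of a bound of Zagier [13].

**Lemma 11** *Every even permutation of $k$ points can be written as an ordered product of two $k$-cycles in at least $2(k-1)!/(k+2)$ ways.*

Let $Z\supseteq U$ be the set of $L^{O(1)}$ indices whose positions have been revealed. As a permutation of positions, $\gamma_1$ is now fixed, and it has $q_1\le L^{15}$ cycles. The indices outside $Z$ are still uniformly placed on the remaining positions.

Now put $h=\lceil L^{17}\rceil$. A *candidate* is a cycle
$$\sigma_2=(v,f(v),\dots,f^{k-1}(v))$$
such that $v\in A$ is $h$-good, its $h$-track avoids $Z$, and
$$h/2<k-1\le h,\qquad f^{k-1}(v)\in B,\qquad k\equiv q_1\pmod2.$$
By Lemma 9 and (G2), whp the number of candidates lies between $nh/500$ and $nh$. Each has reduced cost at most $X_3(f^{k-1}(v),v)$, and distinct candidates use distinct entries of $X_3$. Call a candidate *successful* if $\sigma_2\gamma_1$ is an $n$-cycle.

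The set of positions of a candidate meets every cycle of $\gamma_1$ with probability at least $1-q_1(1-n_0/(2n))^k\ge1/2$. Condition on such a set. The first-return permutation $\eta$ of $\gamma_1$ on this set has $q_1$ cycles, and so is even. The candidate acts on the set as a uniform $k$-cycle, and it is successful exactly when $\sigma_2\eta$ is a $k$-cycle. By Lemma 11 this has probability at least $2/(k+2)\ge1/h$. The expected number of successful candidates is therefore at least $n/1000$.

By (G3), a candidate intersects at most $h^4$ candidates. The positions of two disjoint candidates are independent samples conditioned to be disjoint, an event of probability $1-O(h^2/n)$. So their success indicators have covariance $O(h^2/n)$. The number of successes thus has variance $nL^{O(1)}$, and whp it is at least $n/2000$.

Now reveal $X_3$. Its minimum over the successful candidates is exponential with mean at most 6000, so whp it is at most $\sqrt L$. The corresponding $\sigma_2$ is disjoint from $\sigma_1$. Hence $\sigma_2\sigma_1$ gives a tour with
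$$\bar c(\sigma_2\sigma_1)=\bar c(\sigma_1)+\bar c(\sigma_2)\le L^{2/3}.$$
This is the first assertion of Proposition 6. The second follows from Lemma 8. □

### 3.4 Proof that the long edges agree

We return to the unconditioned matrix $c$, and fix a cell $\mathsf e=(i,j)$. Let $g_1$ be the minimum of the other entries of row $i$, and $g_2$ the minimum of the other entries of column $j$. Subtract $g_1$ from row $i$ and $g_2$ from column $j$. Let $V=c(\mathsf e)-g_1-g_2$ be the new entry at $\mathsf e$, and let $\omega$ denote all the other new entries.

The subtraction lowers the cost of every permutation by the same amount. So $\pi$, $\tau$ and $ATSP(c)-AP(c)$ are functions of $(\omega,V)$.

By memorylessness, $\omega$, $g_1$, $g_2$ and $c(\mathsf e)$ are independent, and $g_1,g_2$ are exponential with rate $\beta=1-1/n$. Thus $(V,g_1+g_2)$ has density $(\beta^2/n)e^{-z/n}ge^{-g}$ on $g>\max(0,-z)$. Put $Q(u)=(1+u_+)e^{-u_+}$. For every event $\mathcal A$ determined by $(\omega,V)$ and every $x\ge0$, integrating over $g$ gives
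$$\Pr(\mathcal A,\ c(\mathsf e)>x)=\frac{\beta^2}n\,\mathbf E\int_{\mathbb R}\mathbf 1_{\mathcal A}(\omega,z)\,e^{-z/n}Q(x-z)\,dz.\tag{12}$$

There is a number $R=R(\omega)$ such that the cheapest assignment using $\mathsf e$ costs $V-R$ more than the cheapest one avoiding it. In particular, almost surely $\mathsf e\in\pi$ exactly when $V<R$.

**Lemma 12** *Uniformly for $r\ge2$,*
$$\mathbf E\big[e^{\beta R};\,R>r+2\big]=O\big(re^{-r}+e^rn^{-1/2}\big).$$

**Proof.** Let $F(x)=e^xP(x)=ne^x\Pr(\mathsf e\in\pi,\ c(\mathsf e)>x)$. The derivative of $e^xQ(x-z)$ in $x$ is $\min(e^x,e^z)$. So for $x\ge1$, (12) gives
$$F(x)-F(x-1)=\beta^2\,\mathbf E\int_{-\infty}^Re^{-z/n}\int_{x-1}^x\min(e^u,e^z)\,du\,dz.$$
For fixed $n$, as $x\to\infty$ this increases to
$$M=\beta^2\,\mathbf E\int_{-\infty}^Re^{\beta z}\,dz.$$
Lemma 5(b) forces $M\le1$. Lemma 5(a) gives $F(r)-F(r-1)=1+O(re^{-r}+e^rn^{-1/2})$. Consequently
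$$\beta^2\,\mathbf E\int_{-\infty}^Re^{-z/n}(e^z-e^r)_+\,dz\le M-\big(F(r)-F(r-1)\big)=O(re^{-r}+e^rn^{-1/2}).$$
When $R>r+2$, the part of this integral over $[R-1,R]$ is at least a constant times $e^{\beta R}$. □

**Proof of Theorem 2 for exponential costs.** Put $K=L^{2/3}$, $x=\theta L$ and $r=L/8$. Let $\mathcal G$ be the event in Proposition 6, and let
$$\mathcal A_{\mathsf e}=\mathcal G\cap\{\mathsf e\in\pi\triangle\tau\}.$$
This event is determined by $(\omega,V)$. On it, exactly one of $\pi,\tau$ uses $\mathsf e$, and both are within $K$ of the optimal assignment cost. Hence $|V-R|\le K$. Apply (12) to $\mathcal A_{\mathsf e}$, and split the integral at $z=r$.

For $z\le r$ we have $Q(x-z)\le(1+x)e^{r-x}Q(-z)$. By (12) with threshold 0, this range contributes at most $(1+x)e^{r-x}\Pr(\mathcal A_{\mathsf e})$. The definition of $\mathcal G$ gives $\sum_{\mathsf e}\Pr(\mathcal A_{\mathsf e})\le5n^{3/4}L^3$. So the total over all cells is at most $n^{7/8-\theta+o(1)}$.

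For $z>r$ we have $Q(x-z)\le(1+x)e^{z-x}$. The integrand vanishes unless $z\le R+K$, which requires $R>r-K$. By Lemma 12, this range contributes at most
$$\frac{(1+x)e^{K-x}}n\,\mathbf E\big[e^{\beta R};\,R>r-K\big]\le n^{-1-\theta-1/8+o(1)}.$$
The total over the $n^2$ cells is again at most $n^{7/8-\theta+o(1)}$.

Therefore
$$\Pr\big(\exists\,\mathsf e\in\pi\triangle\tau:\ c(\mathsf e)>\theta L\big)\le1-\Pr(\mathcal G)+n^{7/8-\theta+o(1)}=o(1).\qquad\square$$

Taking $\theta=0.9$ and using Section 2.2 proves Theorem 1 for $\tau$, with exponential costs.

## 4 Uniform costs

Let $c'$ have independent entries uniform on $[0,n]$, and let $\lambda=L^2$. The laws of $\min(c'(i,j),\lambda)$ and $\min(c(i,j),\lambda)$ have densities $1/n$ and $e^{-x/n}/n$ on $[0,\lambda)$. Their atoms at $\lambda$ are $1-\lambda/n$ and $e^{-\lambda/n}$. The squared Hellinger distance between these laws is therefore $O(\lambda^3/n^3)$.

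Squared Hellinger distance is subadditive over independent coordinates, so the two truncated matrices are at total variation distance $o(1)$. We can thus couple $c$ and $c'$ so that whp they agree in every cell where either is below $\lambda$.

By Section 2.2 and (8), whp
$$\max_{j,k}(a_j-t_k)\le\max_j(a_j-t_j)+t_n-t_1\le5L.$$
The dual variables of $c$ are then feasible and optimal for $c'$ as well. In either matrix, an entry of size at least $\lambda$ has reduced cost at least $\lambda-5L>L^{2/3}$. So the two matrices have the same permutations within $L^{2/3}$ of the optimum, with the same edge costs. By Proposition 6, whp these permutations include a tour.

Hence whp $\pi$, $\tau$ and the costs of all their edges coincide for $c$ and $c'$. This completes the proofs of Theorems 1 and 2. □

## 5 A lower bound for every family

Recall that Theorem 3 concerns the cheapest member $\phi$ of an arbitrary prescribed family $\mathcal F_n$, with exponential costs. We use the row and column reduction that Lazarus [10] applied to the expected assignment cost.

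**Proof of Theorem 3.** Subtract from each column $j$ of $c$ its minimum $v_j$. The positions of these minima are independent and uniform. So the set $I$ of rows containing none of them whp has size $(e^{-1}+o(1))n$. Subtract from each row $i\in I$ its new minimum $u_i$.

By memorylessness, given $I$ and the final matrix, the variables $v_j$ for $j\in[n]$ and $u_i$ for $i\in I$ are independent exponentials with mean 1. The final matrix determines $\phi$, since every permutation has had its cost lowered by the same amount.

For $i\in I$ we have $c(i,\phi(i))\ge u_i+v_{\phi(i)}$. These $|I|$ lower bounds are conditionally independent, and each exceeds $x$ with probability $(1+x)e^{-x}$. For $x=L+\ln L+y$ we conclude that
$$\Pr(nC_{\max}(\phi)\le x)\le\mathbf E\big(1-(1+x)e^{-x}\big)^{|I|}\to e^{-e^{-y-1}}.\qquad\square$$
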